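# Feasible Predictions via Logistic Regression: An Elementary Proof of the Characterization Behind the Fairness Pareto Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

The best accuracy attainable under group fairness constraints is determined by the set of group-wise confusion matrices that classifiers can produce. The main theorem of Wang, He, Gao, and Calmon (2023) describes this set, for an arbitrary feature space, by piecewise linear inequalities. Their proof relies on Blackwell's theorem on comparing experiments, and the usual direct proof relies on weak compactness and a separating hyperplane. We give a one-page proof that uses none of these results. The inequalities imply that a logistic regression loss is non-negative. We minimize this loss with a vanishing ridge penalty and show that a subsequence of the fitted models converges, at every input, to a classifier with exactly the prescribed confusion matrices. Beyond calculus, the proof uses only the Bolzano–Weierstrass and bounded convergence theorems. It also shows that one linear piece per class is enough, and it gives the classifier an explicit form.

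## 1 Introduction

Accuracy and many group fairness metrics depend on a classifier only through the conditional distribution of its prediction given the group and the true label. Optimizing accuracy under fairness constraints is therefore a finite-dimensional problem, provided that one knows which conditional distributions are feasible. Wang et al. (2023, Theorem 1) characterized the feasible set by a family of convex inequalities. They used this result to compute the *fairness Pareto frontier* and to benchmark fairness interventions against it.

It is easy to check that every classifier satisfies the inequalities. The content of the theorem is the converse:

> *Given a matrix that satisfies the inequalities, how does one find a classifier that produces it exactly?*

The word "exactly" is the obstacle. On an infinite feature space, a sequence of classifiers need not have a pointwise convergent subsequence. For example, let the $n$-th classifier output the $n$-th binary digit of a uniform feature in $[0,1]$. The standard remedy is to take limits in a weak topology, or to quote a theorem that already contains a limiting argument.

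In this paper, we avoid the obstacle by working only with logistic regression models. They suit the problem for two reasons. First, the gradient of the logistic loss is the difference between the model's confusion matrices and the target. Second, these models are built from linear functions on a finite-dimensional space, so every sequence of them *does* have a pointwise convergent subsequence, even when the weights diverge. Each fact takes a few lines to prove, and together they give the theorem with no regularity assumption on the features.

The resulting proof is simpler in the following sense. It needs no functional analysis, no separation or minimax theorem, and no theory of statistical experiments. It also skips the usual intermediate steps of proving that the feasible set is convex and closed. The whole argument consists of identity (1), Appendix A, and Appendix B.1.

### Related Work

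Wang et al. (2023) adapt Blackwell's standard measures to a non-uniform prior and then invoke the equivalence theorem of Blackwell (1951, 1953), which supplies the classifier. For finite signal spaces, that theorem has short proofs (see e.g., Leshno and Spector, 1992; de Oliveira, 2018). A recent fairness-constrained version, also for finite spaces, is proved by a minimax argument in van Rooyen (2026). To use separation on a general feature space, one must also show that the feasible set is closed. This follows from weak compactness of decision rules (see Torgersen, 1991) or from results on ranges of vector measures (Dvoretzky et al., 1951). This route is the simplest earlier proof we know of, and we compare with it in Appendix C. Liu and Molinari (2024) take the same support-function view of a fairness-accuracy frontier.

Both of our ingredients have precedents. Finding approximate critical points of a log-sum-exp function is the idea behind the variational proof of Gordan's theorem in Borwein and Lewis (2006, Sections 2.1–2.2), which goes back to Hiriart-Urruty. Our Lemma 1 is known from the completion of exponential families (Geyer, 1990; Eck and Geyer, 2018, Section 4), where it is applied to likelihood-maximizing sequences. It also underlies the astral space of Dudík et al. (2022). We include its short proof. Our contribution is to combine these two ideas so that they replace both the separation step and the weak compactness step.

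Entropic methods have also been used for neighboring problems. Alghamdi et al. (2022) obtain fair classifiers by tilting a base classifier through information projection. Kay (2025) approaches Strassen's theorem by minimizing a convex functional over kernels. In contrast, we minimize only over a finite-dimensional weight matrix.

## 2 Preliminaries

We fix notation, describe the classification setup, and recall the softmax model.

**Notation.** We write $[n]\triangleq\{1,\dots,n\}$ and denote the probability simplex in $\mathbb R^n$ by $\Delta_n$. The set $\mathcal T(m|n)$ consists of the $n\times m$ matrices whose rows lie in $\Delta_m$. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

### Group Fair Classification

Let $S\in[A]$ be the group attribute and $Y\in[C]$ the label. The features $X$ take values in an arbitrary measurable space $\mathcal X$. Put $\mu_{s,y}\triangleq\Pr(S=s,Y=y)$ and $\Lambda_\mu\triangleq\mathrm{diag}(\mu_{1,1},\dots,\mu_{A,C})$. We take $\mu_{s,y}>0$ so that conditioning on $(S,Y)$ is defined. (If some $\mu_{s,y}$ vanish and the corresponding conditional distributions are regarded as arbitrary, nothing below changes.) Let $g:\mathcal X\to\Delta_{AC}$ be a measurable version of the posterior, $g_{s,y}(x)=\Pr(S=s,Y=y\mid X=x)$.

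A *classifier* is a measurable map $h:\mathcal X\to\Delta_C$. Its prediction $\hat Y$ is drawn according to $\Pr(\hat Y=j\mid X,S,Y)=h_j(X)$. These are precisely the $[C]$-valued variables for which $(S,Y)-X-\hat Y$ is a Markov chain.

**Definition 1.** The *feasible set* $\mathcal C\subseteq\mathcal T(C|AC)$ consists of the matrices $P$ with entries $P_{(s,y),j}=\Pr(\hat Y=j\mid S=s,Y=y)$ for some classifier.

For $P\in\mathcal T(C|AC)$, let $p_j$ be its $j$-th column and put $q_j\triangleq\Lambda_\mu p_j$. Conditioning on $X$ gives $\Pr(S=s,Y=y,\hat Y=j)=\mathbb E[h_j(X)g_{s,y}(X)]$. Hence $h$ produces $P$ if and only if

$$
\mathbb E[h_j(X)\,g(X)]=q_j\qquad\text{for all } j\in[C]. \tag{1}
$$

### Softmax Classifiers

A weight matrix $a=(a_1,\dots,a_C)\in\mathbb R^{AC\times C}$ defines the classifier

$$
h^a_j(x)\triangleq\frac{\exp(a_j^Tg(x))}{\sum_{i=1}^C\exp(a_i^Tg(x))}
=\frac{1}{\sum_{i=1}^C\exp\big((a_i-a_j)^Tg(x)\big)}. \tag{2}
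$$

This is the multinomial logistic regression model with $g(x)$ as its input.

## 3 Characterizing the Feasible Set

In this section, we state the theorem, explain the idea of the proof, and record what else the proof gives. The equivalence of (i) and (ii) below is Theorem 1 of Wang et al. (2023).

**Theorem 1.** *For $P\in\mathcal T(C|AC)$, the following are equivalent.*

*(i) $P\in\mathcal C$.*

*(ii) For every $k\ge1$ and all $a_1,\dots,a_k\in[-1,1]^{AC}$,*

$$
\sum_{j=1}^C\max_{i\in[k]}\,a_i^T\Lambda_\mu p_j\;\le\;\mathbb E\Big[\max_{i\in[k]}\,a_i^Tg(X)\Big]. \tag{3}
$$

*(iii) Inequality (3) holds for $k=C$ and all $a_1,\dots,a_C\in[-1,1]^{AC}$.*

To see the idea, suppose that some prediction $\hat Y$ did produce $P$, and try to imitate it by logistic regression. By (1), the cross-entropy loss $\mathbb E[-\log h^a_{\hat Y}(X)]$ would equal

$$
L(a)\triangleq\mathbb E\Big[\log\sum_{i=1}^C\exp\big(a_i^Tg(X)\big)\Big]-\sum_{j=1}^C a_j^Tq_j. \tag{4}
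$$

This expression involves only $P$ and the data distribution, so we can minimize it without knowing that $\hat Y$ exists. The inequalities (3) keep it non-negative, and its first-order condition is exactly (1). The minimum need not be attained, so we add a small penalty and pass to a limit. The proof is in Appendix B.1.

**Remark 1.** Let $\mathcal C_k$ be the set of transition matrices satisfying (3) for a fixed $k$. Repeating a vector shows that $\mathcal C_{k+1}\subseteq\mathcal C_k$, so Theorem 1 gives $\mathcal C_k=\mathcal C$ for every $k\ge C$. In particular, $k=AC$ suffices, as conjectured in Wang et al. (2023, Appendix E). We do not regard this consequence as new in substance. It also follows from the separation proof, and it belongs to the theory of $k$-decision problems introduced by Blackwell (1953).

Because our limit is pointwise, we can also read off the classifier. It discards labels by finitely many linear comparisons and applies a softmax to the labels that remain. This by-product, proved in Appendix B.2, is not needed for Theorem 1.

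**Proposition 1.** *For every $P\in\mathcal C$, there are an integer $0\le m\le AC^2$ and matrices $u^1,\dots,u^m,b\in\mathbb R^{AC\times C}$ such that the following classifier produces $P$. Set $J_0(x)=[C]$, and for $r=1,\dots,m$ let $J_r(x)$ be the set of maximizers of $(u^r_j)^Tg(x)$ over $j\in J_{r-1}(x)$. Then predict $j\in J_m(x)$ with probability proportional to $\exp(b_j^Tg(x))$.*

## 4 Final Remarks

The characterization behind the fairness Pareto frontier follows from fitting a logistic regression and taking a pointwise limit. The argument treats discrete and continuous features alike, and boundary points of $\mathcal C$ need no separate treatment. It does use the finiteness of the sets of groups and labels, which is part of the statement of Theorem 1. We therefore do not claim a proof of Blackwell's theorem for two experiments that both have infinitely many outcomes. Extending the argument to that setting is a natural next question.

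## A Technical Background

We need one fact about linear functions (see Geyer, 1990; Eck and Geyer, 2018).

**Lemma 1.** *Every sequence of linear functions $\ell_n:V\to\mathbb R$ on a finite-dimensional real vector space has a subsequence that converges in $[-\infty,\infty]$ at every point of $V$.*

*Proof.* We use induction on $\dim V$, with any norm on the linear functions on $V$. If $(\ell_n)$ is bounded, which includes the case $V=\{0\}$, apply Bolzano–Weierstrass. Otherwise, pass to a subsequence with $\|\ell_n\|\to\infty$ and $\ell_n/\|\ell_n\|\to\ell\ne0$. Wherever $\ell(v)\neq0$, we have $\ell_n(v)\to\pm\infty$ with the sign of $\ell(v)$. The remaining points form the subspace $\ker\ell$, which has smaller dimension. By induction, a further subsequence converges there too. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 1

**(i) ⇒ (ii).** If $h$ produces $P$, then by (1), for all $i$ and $j$,

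$$
a_i^Tq_j=\mathbb E\big[h_j(X)\,a_i^Tg(X)\big]\le\mathbb E\Big[h_j(X)\max_{l\in[k]}a_l^Tg(X)\Big].
$$

Maximize over $i$, sum over $j$, and use $\sum_jh_j=1$.

**(ii) ⇒ (iii).** Take $k=C$.

**(iii) ⇒ (i).** *Step 1: fit the model.* By scaling, (3) with $k=C$ holds for every $a\in\mathbb R^{AC\times C}$. Therefore

$$
\sum_j a_j^Tq_j\le\sum_j\max_i a_i^Tq_j\le\mathbb E\Big[\max_i a_i^Tg(X)\Big]\le\mathbb E\Big[\log\sum_i\exp\big(a_i^Tg(X)\big)\Big],
$$

so the function $L$ in (4) is non-negative. The gradient of the integrand in (4) with respect to $a_j$ is $h^a_j(X)g(X)$, whose entries lie in $[0,1]$. Hence $L$ is continuous and, by bounded convergence,

$$
\nabla_{a_j}L(a)=\mathbb E\big[h^a_j(X)\,g(X)\big]-q_j. \tag{5}
$$

For $n\ge1$, the function $L(a)+\|a\|^2/n$ tends to infinity as $\|a\|\to\infty$, so it has a minimizer $a^n$. Comparing with $a=0$ gives $\|a^n\|^2/n\le L(0)=\log C$. The first-order condition then gives

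$$
\|\nabla L(a^n)\|=\frac{2\|a^n\|}{n}\le2\sqrt{\frac{\log C}{n}}\;\longrightarrow\;0. \tag{6}
$$

*Step 2: take the limit.* Apply Lemma 1 to the functions $v\mapsto(a^n_i-a^n_j)^Tv$ on $\mathbb R^{AC}$, for each of the finitely many pairs $(i,j)$ in turn. Along the resulting subsequence, the last denominator in (2) converges in $[1,\infty]$ for every $x$ and $j$, because each term converges in $[0,\infty]$ and the term $i=j$ equals $1$. Thus $h^{a^n}(x)$ converges for every $x$. The limit $h$ is measurable and takes values in the closed set $\Delta_C$, so it is a classifier. By bounded convergence along this subsequence, together with (5) and (6),

$$
\mathbb E[h_j(X)\,g(X)]=\lim_n\mathbb E\big[h^{a^n}_j(X)\,g(X)\big]=q_j\qquad\text{for all }j\in[C].
$$

This is (1), so $P\in\mathcal C$. ∎

### B.2 Proof of Proposition 1

Let $h^{a^n}\to h$ be the subsequence from Appendix B.1. Run the induction of Lemma 1 on $V_0=\mathbb R^{AC\times C}$ with $\ell_n(Z)=\langle a^n,Z\rangle$. It reaches the bounded case after $m\le AC^2$ steps. Write the normalized limit at step $r$ as $\langle u^r,\cdot\rangle$ on $V_{r-1}$, with kernel $V_r\subset V_{r-1}$, and write the final limit on $V_m$ as $\langle b,\cdot\rangle$. Along the resulting subsequence, $\ell_n(Z)\to\langle b,Z\rangle$ if all $\langle u^r,Z\rangle$ vanish. Otherwise $\ell_n(Z)\to\pm\infty$, with the sign of the first non-zero $\langle u^r,Z\rangle$.

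Fix $x$, $j\in J_m(x)$, and $i\in[C]$. Let $Z=g(x)(e_i-e_j)^T$, where $e_1,\dots,e_C$ is the standard basis of $\mathbb R^C$. Then

$$
\frac{h^{a^n}_i(x)}{h^{a^n}_j(x)}=\exp(\ell_n(Z)),\qquad\langle u^r,Z\rangle=(u^r_i-u^r_j)^Tg(x).
$$

If $i\in J_m(x)$, all $\langle u^r,Z\rangle$ vanish, and the ratio tends to $\exp((b_i-b_j)^Tg(x))$. If $i\notin J_m(x)$, the first non-zero $\langle u^r,Z\rangle$ occurs in the round that discards $i$. It is negative, so the ratio tends to $0$. Normalizing these limits shows that $h$ has the stated form. ∎

## C More on Related Work

The classical direct proof of (iii) ⇒ (i) has four steps.

1. Show that $\mathcal C$ is convex.
2. Show that $\mathcal C$ is closed. To do so, view classifiers as elements of $(L^\infty)^C$, check that they form a weak-\* closed set on which the left side of (1) is weak-\* continuous, and apply the Banach–Alaoglu theorem. Weak compactness in $L^2$ serves equally well.
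3. Strictly separate a matrix $P\notin\mathcal C$ from $\mathcal C$ by a hyperplane.
4. Evaluate the separating functional at an arg-max classifier to contradict (3).

This argument is also brief when the theorems in Steps 2 and 3 are quoted, but then those theorems supply the classifier. Our proof constructs the classifier in comparable space, including the proof of its only lemma. When $\mathcal X$ is finite, Step 2 is immediate and we claim no advantage over separation. The gain is for the theorem in its stated generality. Table 1 summarizes the comparison.

| Proof | Feature space | Main results used without proof | Explicit classifier |
|---|---|---|---|
| Wang et al. (2023) | arbitrary | Blackwell's equivalence theorems, Fisher–Neyman factorization | no |
| Separation, finite case | finite | separating hyperplane theorem | no |
| Separation, general case | arbitrary | separating hyperplane theorem, weak compactness in a function space | no |
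| This paper | arbitrary | Bolzano–Weierstrass, bounded convergence | yes |

*Table 1: Proofs that the inequalities (3) imply feasibility.*
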